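\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\A{\mathbf{A}} \def\C{\hat{\mathbf{C}}} \def\D{\mathbf{D}} \def\G{\mathbf{G}}
\def\H{\mathbf{H}} \def\I{\mathbf{I}} \def\J{\mathbf{J}} \def\P{\mathbf{P}}
\def\Q{\mathbf{Q}} \def\R{\mathbf{R}} \def\S{\mathbf{S}} \def\U{\mathbf{U}}
\def\W{\mathbf{W}} \def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}}
\def\e{\mathbf{e}} \def\f{\mathbf{f}} \def\h{\mathbf{h}} \def\u{\mathbf{u}}
\def\v{\mathbf{v}} \def\w{\mathbf{w}} \def\x{\mathbf{x}} \def\y{\mathbf{y}}
\def\eps{\boldsymbol{\epsilon}} \def\Sig{\boldsymbol{\Sigma}}
\def\Om{\boldsymbol{\Omega}} \def\Th{\boldsymbol{\Theta}} \def\Proj{\boldsymbol{\Pi}}
\def\Bcal{\mathcal{B}} \def\Gcal{\mathcal{G}} \def\Hcal{\mathcal{H}}
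\def\Ical{\mathcal{I}} \def\Scal{\mathcal{S}} \def\Vcal{\mathcal{V}}
\def\Ebb{\mathbb{E}} \def\Pbb{\mathbb{P}} \def\Zbb{\mathbb{Z}}
\def\one{\mathbf{1}} \def\diag{\mathrm{diag}} \def\Tr{\mathrm{Tr}} \def\sinc{\mathrm{sinc}}

\title{On the frequency domain detection of high dimensional time series in non-Gaussian noise: the exact tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of a low rank time series observed on $M$ sensors in spatially independent, temporally colored noise. The test statistic is the largest eigenvalue of the Spectral Coherence Matrix (SCM), built from $N$ samples with smoothing span $B$ and maximized over the Fourier frequencies. When $M\sim N^\alpha$ and $M/B\to c<1$, Rosuel, Vallet, Loubaton and Mestre proved that this test is consistent for Gaussian data once the signal to noise ratio exceeds $\sqrt c$. We assume only that signal and noise are linear processes of finite variance, and prove that consistency persists if and only if the noise innovation $z$ satisfies $t^{2+\alpha}\Pbb(|z|>t)\to0$. We also obtain the exact condition for every $c\geq1$. Under heavier tails, the noise acts on the statistic as a spurious source whose signal to noise ratio is an explicit integer, and at the tail index $2+\alpha$ we compute a non-degenerate limit law. Finally, discarding the sensors with an abnormal crest factor restores the Gaussian threshold under any moment of order larger than two.
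\end{abstract}

\noindent\textbf{Keywords:} Spectral coherence, Detection tests, Heavy tails, Random Matrix Theory

\section{Introduction}

Deciding whether a large array of uncalibrated sensors receives a common signal is a basic task of array processing, see e.g. \cite{Ramirez}. In the dynamic version of the problem, the signal is the output of an unknown filter with a few inputs, and each sensor has its own unknown noise spectrum. A natural detector looks for a frequency at which the estimated spectral coherence matrix has an unusually large eigenvalue.

This detector was analyzed in \cite{RVLM20,RVLM21} when the number of sensors $M$, the smoothing span $B$ and the sample size $N$ satisfy $M\sim N^\alpha$ and $M/B\to c\in(0,1)$. The main theorem of \cite{RVLM20} states that it is consistent for complex Gaussian data when the peak Signal to Noise Ratio (SNR) $\gamma_1$ exceeds $\sqrt c$. Later studies of the SCM, on its linear spectral statistics \cite{LR21,LRV25} and its largest entry \cite{LRVmax}, also assume Gaussian data. Deitmar \cite{Deitmar} proved the Marchenko--Pastur law for smoothed periodograms of non-Gaussian linear processes having all their moments, for $\alpha>1/2$. That result describes the bulk of the spectrum and does not control its largest eigenvalue.

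More is known in the static model, where one forms the sample correlation matrix of an i.i.d. array with proportional dimensions. Heiny and Mikosch \cite{HM} showed that its extreme eigenvalues can stick to the Marchenko--Pastur edges without a fourth moment. Lin, Pan, Zhao and Zhou \cite{LPZZ} found a transition at tail index $3$ for the smallest eigenvalue. Closest to our work, Li, Lin, Liu, Xie and Zhao \cite{LLLXZ} found a staircase of transitions for the largest eigenvalue, caused by large entries lying in distinct rows and a common column.

In this paper, we determine the noise distributions for which the consistency theorem of \cite{RVLM20} holds. Among all innovations $z$ of finite variance, real or complex, and for all $\alpha\in(0,1)$ and $c>0$, the necessary and sufficient condition is (Theorem \ref{th:main})
\begin{equation}\label{eq:tail}
t^{\,2+\frac{2\alpha}{2+\lfloor\sqrt c\rfloor}}\;\Pbb(|z|>t)\xrightarrow[t\to\infty]{}0 .
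\end{equation}
For $c<1$ the exponent is $2+\alpha$. The signal needs only a finite variance. Here consistency means that both error probabilities vanish. We recover the almost sure form of \cite{RVLM20} under a sixth moment, which we do not claim to be optimal. We also describe the statistic when \eqref{eq:tail} fails (Theorem \ref{th:limit}) and repair the test in that case (Theorem \ref{th:screen}).

The obstruction is a frequency domain counterpart of the collisions of \cite{LLLXZ}, but the static results do not apply to it. The Fourier coefficients of non-Gaussian data are dependent. Large innovations need not be simultaneous, since they interact at all lags through a Dirichlet kernel. Moreover each sensor has its own filter, a signal is present, and $N$ frequencies must be controlled together. Our main external tool is the universality theorem of Brailovskaya and van Handel \cite{BvH}. We also use the separation of small and large entries familiar from \cite{LeeYin}, and the approach to low rank perturbations of \cite{BGN}.

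\emph{General notations.} $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\lambda_1$ is the largest eigenvalue, $\odot$ is the entrywise product and $(\e_m)$ is the canonical basis. We write $\U_\Scal$ for the rows of $\U$ indexed by $\Scal$, and $\U[\Scal]$ for the principal submatrix. Constants $C$ do not depend on $N$. An event holds w.h.p. if its probability tends to $1$, and with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-a})$ for every $a$. With $\Vcal_N=\{0,\frac1N,\ldots,\frac{N-1}N\}$, the notation $\U\simeq\U'$ means that $\max_{\nu\in\Vcal_N}\|\U(\nu)-\U'(\nu)\|\to0$ in probability. The argument $\nu$ is often omitted.

\section{Model and assumptions}

We observe $\y_n=\u_n+\v_n\in\mathbb{C}^M$ for $n=1,\ldots,N$. The signal and the noise are independent and given by
\[
\u_n=\sum_{k\in\Zbb}\H_k\eps_{n-k},\qquad v_{m,n}=\sum_{k\in\Zbb}a_{m,k}z_{m,n-k},
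\]
where $\H_k$ is $M\times K$. Let $\H(\nu)=\sum_k\H_ke^{-2i\pi k\nu}$, with rows $\h_m(\nu)$, and let $a_m(\nu)=\sum_ka_{m,k}e^{-2i\pi k\nu}$ and $\A(\nu)=\diag(a_1(\nu),\ldots,a_M(\nu))$. The filters may depend on $N$, but $K$ and the laws of the innovations do not. The span $B$ is even, $d=B+1$, and
\[
M\sim N^\alpha,\quad\alpha\in(0,1),\qquad M/B\to c\in(0,\infty).
\]

Define the unit row vectors $\f_n(\nu)=d^{-1/2}\big(e^{-2i\pi(\nu+b/N)(n-1)}\big)_{|b|\le B/2}$. For any series $(\x_n)$, set
\[
\Sig_\x(\nu)=\frac1{\sqrt N}\sum_{n=1}^N\x_n\f_n(\nu).
\]
Up to the factor $d^{-1/2}$, the columns of $\Sig_\x(\nu)$ are the finite Fourier transforms of $\x$ at the frequencies $\nu+b/N$. The smoothed periodogram and the SCM are
\[
\hat\S_\y=\Sig_\y\Sig_\y^*,\qquad \C_\y=\diag(\hat\S_\y)^{-1/2}\,\hat\S_\y\,\diag(\hat\S_\y)^{-1/2},
\]
with the convention $0^{-1/2}=0$. We measure lags on the circle in units of $N/d$, through $\Delta=\Delta(n,n')=\frac dN\min_{k\in\Zbb}|n-n'-kN|$. Then
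\begin{equation}\label{eq:kernel}
\sum_{n=1}^N\f_n^*\f_n=\frac Nd\,\I,\qquad
|\f_n\f_{n'}^*|=\frac{|\sin(\pi\Delta)|}{d\sin(\pi\Delta/d)}\le\min\Big(1,\frac1{2\Delta}\Big).
\end{equation}

\begin{assumption}\label{as:noise}
The $z_{m,n}$ are i.i.d. copies of a real or complex variable $z$ with $\Ebb z=0$ and $\Ebb|z|^2=1$. Uniformly in $N,m,\nu$, we have $\sum_k(1+|k|)|a_{m,k}|\le C$ and $|a_m(\nu)|\ge1/C$.
\end{assumption}

This covers, in law, the Gaussian noise of \cite{RVLM20}. There the spectral densities $s_m$ are bounded below and bounded in $\mathcal C^2$, uniformly in $m$. The same is then true of $a_m=\sqrt{s_m}$, and the summability follows from the Parseval identity and the Cauchy--Schwarz inequality.

\begin{assumption}\label{as:signal}
The $\eps_n$ are i.i.d. and centered, with $\Ebb\,\eps_n\eps_n^*=\I_K$. Moreover $\sum_k(1+|k|)\|\H_k\|\le C$ and $\max_m\sup_\nu\|\h_m(\nu)\|\to0$.
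\end{assumption}

The SNR at frequency $\nu$ is $\gamma(\nu)=\|\A(\nu)^{-1}\H(\nu)\|^2$. The tail of the noise enters through
\[
F_j(t)=t^{2+2\alpha/j}\,\Pbb(|z|>t),\qquad
\gamma_z=\min\big\{j\in\{0,1,2,\ldots\}:\ \lim_{t\to\infty}F_{j+2}(t)=0\big\},
\]
with $\min\emptyset=\infty$. Thus $\gamma_z<\infty$ if and only if $\Ebb|z|^{2+\eta}<\infty$ for some $\eta>0$, and \eqref{eq:tail} is equivalent to $\gamma_z\le\sqrt c$. If $q(t)=N\Pbb(|z|>t)$, then for fixed $L>0$ and $j\geq1$,
\begin{equation}\label{eq:qF}
M\,q(L\sqrt N)^j=(1+o(1))\,L^{-2j-2\alpha}\,F_j(L\sqrt N)^j .
\end{equation}
We will see that this is the order of the expected number of groups of $j$ sensors which receive innovations larger than $L\sqrt N$ within a time $N/B$ of each other.

\section{Asymptotic behaviour of the SCM $\C_\y(\nu)$}\label{sec:scm}

We treat the noise first, then the signal, and then combine the two. The proofs are in the appendices.

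Suppose that $\gamma_z<\infty$. By Markov's inequality, we can fix $\delta>0$ so small that $\tau=N^{1/2-\delta}$ satisfies, for large $N$,
\begin{equation}\label{eq:delta}
2\delta<\alpha,\qquad 6\delta<1-\alpha,\qquad q(\tau)\le N^{-2\delta},\qquad \sqrt N\,\Ebb\big[|z|\one_{|z|>\tau}\big]\to0 .
\end{equation}
Let $\Ical$ be the set of sites $(m,n)\in\{1,\ldots,M\}\times\{1,\ldots,N\}$ with $|z_{m,n}|>\tau$. We call these sites, together with their values, the \emph{impulses}. Let $\Bcal$ be the set of sensors that carry an impulse, and $\Gcal$ its complement. Define
\[
D_m=1+\frac1N\sum_{n:(m,n)\in\Ical}|z_{m,n}|^2,\qquad
\omega_{m,n}=\frac{z_{m,n}\one_{(m,n)\in\Ical}}{\sqrt{ND_m}},\qquad
\Om(\nu)=\sum_{m,n}\omega_{m,n}\e_m\f_n(\nu),
\]
and set $\D=\diag(D_1,\ldots,D_M)$ and $\Th=\Om\Om^*-\diag(\Om\Om^*)$. The matrix $\Th$ is the coherence that the impulses create between independent sensors.

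\begin{theorem}\label{th:noise}
Let Assumption \ref{as:noise} hold and $\gamma_z<\infty$. On an enlarged probability space, there is an i.i.d. array $(\zeta_{m,n})$, centered, of unit variance, bounded by $2\tau$ and independent of the impulses, such that
\[
\D^{-1/2}\A^{-1}\Sig_\v\simeq\D^{-1/2}\Sig_\zeta+\Om .
\]
W.h.p., $|\Bcal|\le MN^{-\delta}$ and $\max_\nu\|\Om(\nu)\|\le C$. The matrix $\R=(\D^{-1/2}\Sig_\zeta+\Om)_\Bcal$ satisfies $\R\R^*\simeq\I+\Th[\Bcal]$.
\end{theorem}

\begin{theorem}\label{th:signal}
Under Assumption \ref{as:signal}, $\Sig_\u\simeq\H\Sig_{\eps}$ and $\Sig_{\eps}\Sig_{\eps}^*\simeq\I_K$. If the orthogonal projections $\Proj(\nu)$ are independent of $(\eps_n)$ and have rank at most $r_N=o(d)$, then $\Sig_{\eps}\Proj\simeq0$.
\end{theorem}

Let $\lambda_+=(1+\sqrt c)^2$, and let $\phi$ be the usual function of spiked models \cite{BaikS}:
\[
\phi(\gamma)=\frac{(\gamma+1)(\gamma+c)}{\gamma}\ \text{ if }\gamma>\sqrt c,\qquad
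\phi(\gamma)=\lambda_+\ \text{ if }\gamma\le\sqrt c,\qquad \phi(\infty)=\infty .
\]

\begin{corollary}\label{cor:scm}
Let Assumptions \ref{as:noise} and \ref{as:signal} hold and $\gamma_z<\infty$. Let $\Scal\supset\Gcal$ be a set of sensors determined by the impulses, for instance the whole array. Then
\[
\big\|\C_\y(\nu)[\Scal]\big\|\simeq\phi\big(\gamma(\nu)\vee\lambda_1(\Th(\nu)[\Scal])\big).
\]
\end{corollary}

The argument of \cite{RVLM20} relies on the uniform consistency of $\diag(\hat\S_\y)$, which is false here in general. The proof of Corollary \ref{cor:scm} shows that its $m$-th entry is $(1+o_P(1))D_m|a_m(\nu)|^2$, and $\max_mD_m\to\infty$ in probability when $t^{2+2\alpha}\Pbb(|z|>t)\to\infty$.

It remains to evaluate $\theta_N=\max_{\nu\in\Vcal_N}\lambda_1(\Th(\nu))$. Put $\chi(a)=a/\sqrt{1+a^2}$ and $\sinc(s)=\sin(\pi s)/(\pi s)$, and let $\mu$ be the measure on $(0,\infty)$ with $\mu(a,\infty)=a^{-2-\alpha}$.

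\begin{proposition}\label{prop:theta}
Let Assumption \ref{as:noise} hold.
\begin{enumerate}
\item[(i)] If $\gamma_z<\infty$, then $\theta_N\le\gamma_z+o_P(1)$.
\item[(ii)] Let $j\ge2$ and $L\ge4$. There are constants $C_j$ and $b_{j,L}>0$ such that, with probability at least $1-\exp\big(-b_{j,L}F_j(L\sqrt N)^j\big)-o(1)$, we have $\|\C_\v(0)\|\ge j-C_j/L$ and, if $\gamma_z<\infty$, also $\theta_N\ge j-1-C_j/L$.
\item[(iii)] If $t^{2+\alpha}\Pbb(|z|>t)\to\ell\in(0,\infty)$, then $\theta_N$ converges in law to a variable $\theta_\infty\in(0,1)$. For $x\in(0,1)$, $\Pbb(\theta_\infty\le x)=e^{-\Psi(x)}$, where
\[
\Psi(x)=\frac{c\,\ell^2}2\int_{\mathbb R}\iint\one\big\{\chi(a)\chi(a')|\sinc(s)|>x\big\}\,\mu(\mathrm da)\,\mu(\mathrm da')\,\mathrm ds .
\]
\end{enumerate}
\end{proposition}

\section{Application to spectral detection}

We test $\Hcal_0:\y_n=\v_n$ against $\Hcal_1:\y_n=\u_n+\v_n$, and write $\Pbb_0,\Pbb_1$ for the corresponding probabilities. The statistic and the test of \cite{RVLM20} are
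\[
\Lambda_N=\max_{\nu\in\Vcal_N}\|\C_\y(\nu)\|,\qquad T_\epsilon=\one\{\Lambda_N>\lambda_++\epsilon\}.
\]
The test is \emph{consistent} if $\Pbb_i(T_\epsilon=i)\to1$ for $i=0,1$.

\begin{assumption}\label{as:spike}
$\max_{\nu\in\Vcal_N}\gamma(\nu)$ converges to some $\gamma_1\ge0$.
\end{assumption}

The hypothesis $\Hcal_0$ is the special case $\H=0$, $\gamma_1=0$ of the next statement.

\begin{theorem}\label{th:limit}
Let Assumptions \ref{as:noise}--\ref{as:spike} hold.
\begin{enumerate}
\item[(i)] If $\gamma_z<\infty$, then $\phi(\gamma_1)-o_P(1)\le\Lambda_N\le\phi(\gamma_1\vee\gamma_z)+o_P(1)$.
\item[(ii)] If $1\le\gamma_z<\infty$ and $F_{\gamma_z+1}(t)\to\infty$, then $\Lambda_N\to\phi(\gamma_1\vee\gamma_z)$ in probability.
\item[(iii)] If $t^{2+\alpha}\Pbb(|z|>t)\to\ell\in(0,\infty)$, then $\Lambda_N\to\phi(\gamma_1\vee\theta_\infty)$ in law.
\item[(iv)] Whether or not $\gamma_z$ is finite, $\limsup_N\Pbb_0(\Lambda_N>x)>0$ for every $x<\phi(\gamma_z)$.
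\item[(v)] If $\Ebb|z|^6+\Ebb\|\eps_1\|^6<\infty$, then $\sum_N\Pbb(|\Lambda_N-\phi(\gamma_1)|>\kappa)<\infty$ for every $\kappa>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\gamma_z<\infty$, Corollary \ref{cor:scm} gives $\Lambda_N=\phi(\gamma_1\vee\theta_N)+o_P(1)$, because $\phi$ is nondecreasing and Lipschitz. Items (i)--(iii) then follow from Proposition \ref{prop:theta}, taking $j=\gamma_z+1$ and $L$ arbitrarily large for (ii).

Item (iv) follows from (i) if $\gamma_z=0$. Otherwise take $j=\gamma_z+1$ if $\gamma_z$ is finite, and any integer $j>x\vee1$ if it is not. By the definition of $\gamma_z$, there are $t_k\to\infty$ with $\inf_kF_j(t_k)>0$. For $N_k=\lfloor t_k^2/L^2\rfloor$ we have $L\sqrt{N_k}\le t_k$ and $L\sqrt{N_k}\sim t_k$. Hence $\liminf_kF_j(L\sqrt{N_k})>0$, and we conclude by Proposition \ref{prop:theta}(ii) with $L$ large. Item (v) is proved in Appendix \ref{app:cor}.
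\end{proof}

For example, let $\Pbb(|z|>t)=t^{-\beta+o(1)}$ with $2<\beta<2+\alpha$, and suppose that $2\alpha/(\beta-2)$ is not an integer. Then (ii) applies with
\[
\gamma_z=\Big\lfloor\frac{2\alpha}{\beta-2}\Big\rfloor-1 .
\]
Noise alone thus gives $\Lambda_N$ the same limit as a true source of SNR $\gamma_z$ in Gaussian noise. In the critical case (iii), if $\sqrt c<x<1$ and $\epsilon=\phi(x)-\lambda_+$, the false alarm probability tends to $1-e^{-\Psi(x)}\in(0,1)$.

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:noise}--\ref{as:spike} hold, with $\gamma_1>\sqrt c$ under $\Hcal_1$. The test $T_\epsilon$ is consistent for every $\epsilon\in(0,\phi(\gamma_1)-\lambda_+)$ if and only if \eqref{eq:tail} holds. For $c<1$, this condition reads
\[
t^{2+\alpha}\,\Pbb(|z|>t)\to0 .
\]
If $\Ebb|z|^6+\Ebb\|\eps_1\|^6<\infty$, then moreover $\Pbb_i(\lim_NT_\epsilon=i)=1$ for these $\epsilon$ and $i=0,1$.
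\end{theorem}

\begin{proof}
If $\gamma_z\le\sqrt c$, Theorem \ref{th:limit}(i) shows that $\Lambda_N$ tends in probability to $\lambda_+$ under $\Hcal_0$ and to $\phi(\gamma_1)$ under $\Hcal_1$. If $\gamma_z>\sqrt c$, then $\lambda_++\epsilon<\phi(\gamma_z)$ for small $\epsilon$, and by (iv) the false alarm probability does not vanish. The last claim follows from (v) and the Borel--Cantelli lemma.
\end{proof}

The failure is caused by a vanishing fraction of the sensors, and these can be identified from the data. Let
\[
\hat\Scal=\Big\{m:\ \max_{1\le n\le N}|y_{m,n}|^2\le\frac1{\log N}\sum_{n=1}^N|y_{m,n}|^2\Big\},\qquad
\tilde\Lambda_N=\max_{\nu\in\Vcal_N}\big\|\C_\y(\nu)[\hat\Scal]\big\| .
\]
This rule requires no knowledge of the filters or of the law of $z$.

\begin{theorem}\label{th:screen}
Let Assumptions \ref{as:noise}--\ref{as:spike} hold, with $\Ebb|z|^{2+\eta}+\Ebb\|\eps_1\|^{2+\eta}<\infty$ for some $\eta>0$. Then $\tilde\Lambda_N\to\phi(\gamma_1)$ in probability. In particular, if $\gamma_1>\sqrt c$, the test $\one\{\tilde\Lambda_N>\lambda_++\epsilon\}$ is consistent for every $\epsilon\in(0,\phi(\gamma_1)-\lambda_+)$.
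\end{theorem}

\appendix

\section{A lemma on bounded innovations}

We use the spectrum universality theorem of \cite[Sec.~2.2.1]{BvH}, which reads as follows. Let $\Z=\Z_0+\sum_i\Z_i$ be an $n\times n$ Hermitian matrix, where $\Z_0$ is deterministic and the $\Z_i$ are independent, centered and Hermitian, with $\|\Z_i\|\le\varrho$. Let $\Z'$ be the Gaussian Hermitian matrix with the same mean and covariance. Put $\sigma^2=\|\Ebb(\Z-\Z_0)^2\|$ and $\sigma_*^2=\sup_{\|\x\|=\|\w\|=1}\Ebb|\x^*(\Z-\Z_0)\w|^2$. Then, with probability at least $1-ne^{-t}$, the Hausdorff distance between the spectra of $\Z$ and $\Z'$ is at most
\begin{equation}\label{eq:BvH}
C\big(\sigma_*t^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t\big),
\end{equation}
where $C$ is universal.

\begin{lemma}\label{lem:rmt}
Let $(\zeta_{m,n})_{m\le p,\,n\le N}$ be i.i.d., centered, of unit variance and bounded by $2N^{1/2-\delta}$. Let $\X=\Sig_\zeta(\nu)$ with $\nu\in\Vcal_N$. Fix $\kappa>0$ and $r_N=o(d)$. The following hold w.o.p., uniformly in the deterministic parameters $p,\nu,\Proj,\P,\R$.
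\begin{enumerate}
\item[(a)] If $p\le r_N$ and $\Proj$ is an orthogonal projection of rank at most $r_N$, then $\|\X\X^*-\I\|\le\kappa$ and $\|\X\Proj\|\le\kappa$.
\item[(b)] Suppose that $M-r_N\le p\le M$, $\P$ has rank at most $K$, $\R$ has at most $r_N$ rows, $\|\P\|+\|\R\|\le C$ and $\P\R^*=0$. Then
\[
\left|\,\left\|\begin{pmatrix}\X+\P\\ \R\end{pmatrix}\right\|^2-\phi\big(\|\P\|^2\vee(\|\R\|^2-1)\big)\right|\le\kappa .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For uniformity, it suffices to treat an arbitrary sequence of parameters.

\emph{Reduction to independent Gaussian entries.} Let $\G$ be defined as $\X$, with the $\zeta_{m,n}$ replaced by i.i.d. Gaussian variables whose real and imaginary parts have the same covariance matrix. The independent summands $N^{-1/2}\zeta_{m,n}\e_m\f_n$ of $\X$ have norm at most $2N^{-\delta}$. By \eqref{eq:kernel}, for unit vectors $\x,\w$,
\[
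\Ebb\X\X^*=\I,\qquad \Ebb\X^*\X=(p/d)\I,\qquad \Ebb|\x^*\X\w|^2=1/d .
\]
So \eqref{eq:BvH} with $t=\log^2N$ tends to $0$ for the Hermitian dilations of $\X\Proj$ and of the matrix in (b). It also tends to $0$ for $\left(\begin{smallmatrix}\I&\X\\ \X^*&0\end{smallmatrix}\right)$. In case (a), the eigenvalues of this last matrix are the numbers $\frac12(1+\sqrt{1+4s^2})\ge1$, where $s$ runs over the $p$ singular values of $\X$, together with nonpositive numbers. It is therefore enough to prove the lemma for $\G$.

The coefficients of an i.i.d. Gaussian row in the real orthonormal cosine and sine basis are again i.i.d. If two distinct opposite frequencies both lie in the window, a $2\times2$ unitary matrix turns the two columns into the cosine and sine columns. All other columns involve disjoint sets of coefficients. The hypotheses are invariant under right multiplication by a unitary matrix. We may thus assume that $\G$ has independent centered Gaussian entries of variance $1/d$, not necessarily circular. By Gaussian concentration, a real $C$-Lipschitz function of $\G$ (for $\|\cdot\|_F$) deviates from its mean by $\kappa$ with probability at most $2e^{-d\kappa^2/(2C^2)}$.

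\emph{Proof of (a).} For unit vectors $\x,\w$, the variable $\|\x^*\G\|$ concentrates at $1$ and $\x^*\G\w$ concentrates at $0$. The unit spheres of $\mathbb C^p$ and of the range of $\Proj$ have $1/4$-nets of cardinality $e^{o(d)}$. A union bound concludes.

\emph{Proof of (b).} By concentration, convergence in probability suffices, and we may assume that $\|\P\|$ and $\|\R\|$ converge. Denote by $s$ the norm in (b), with $\G$ in place of $\X$. The eigenvalue distribution of $\G\G^*$ tends to the Marchenko--Pastur law of parameter $c$, and $\|\G\|\to1+\sqrt c$ \cite[Th.~3.10 and 5.9]{BS}. Since $s$ is at least the $(K+1)$-th singular value of $\G$, we have $s^2\ge\lambda_+-o_P(1)$.

Fix $\gamma>\sqrt c$, $x=\sqrt{\phi(\gamma)}$ and $x'\in(1+\sqrt c,x)$. Let $\psi(t)=1/(x-t\wedge x')$ and
\[
\breve\G=\begin{pmatrix}0&\G\\ \G^*&0\end{pmatrix},\qquad \Q=\psi(\breve\G),\qquad
\Q_0=\begin{pmatrix}\frac x{\gamma+c}\I_p&0\\0&\frac x{\gamma+1}\I_d\end{pmatrix},\qquad
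\J=\begin{pmatrix}0&\P\\ \P^*&\R^*\R/x\end{pmatrix}.
\]
W.h.p., $\Q=(x-\breve\G)^{-1}$. The law of $\breve\G$ is invariant under conjugation by diagonal sign matrices, so $\Ebb\Q$ is diagonal. The Marchenko--Pastur law gives
\[
\tfrac1p\Tr(x^2-\G\G^*)^{-1}\to\tfrac1{\gamma+c},\qquad \tfrac1d\Tr(x^2-\G^*\G)^{-1}\to\tfrac1{\gamma+1}.
\]
Let $\mathbf g$ be the $i$-th row of $\G$, and let $\G'$ consist of the other rows. The Schur complement formula and the independence of $\mathbf g$ and $\G'$ give, w.h.p.,
\[
1/Q_{ii}=x-x\,\mathbf g(x^2-\G'^*\G')^{-1}\mathbf g^*=x-\frac x{\gamma+1}+o_P(1)=\frac{\gamma+c}x+o_P(1).
\]
For an index $i$ of the second block, we get in the same way $1/Q_{ii}\to x-cx/(\gamma+c)=(\gamma+1)/x$. This holds for any sequence of indices and $\psi$ is bounded, so $\|\Ebb\Q-\Q_0\|\to0$.

Let the columns of $\U$ be an orthonormal basis of the range of $\J$, which has dimension $o(d)$. Since $\psi$ is Lipschitz, $\w^*\Q\w$ is a Lipschitz function of $\G$ for each unit $\w$. A net argument gives $\|\U^*(\Q-\Q_0)\U\|\to0$ in probability. The nonzero eigenvalues of $\Q^{1/2}\J\Q^{1/2}$ are those of $(\U^*\Q\U)^{1/2}\U^*\J\U(\U^*\Q\U)^{1/2}$, and likewise for $\Q_0$. Hence
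\[
\lambda_1(\Q^{1/2}\J\Q^{1/2})=\lambda_1(\Q_0^{1/2}\J\Q_0^{1/2})+o_P(1)
=\frac{\|\P\|}{\sqrt\gamma}\vee\frac{\|\R\|^2}{\gamma+1}+o_P(1).
\]
The last equality holds because the parts of $\Q_0^{1/2}\J\Q_0^{1/2}$ coming from $\P$ and from $\R$ have zero product, as $\P\R^*=0$.

By another Schur complement, $s<x$ if and only if $x-\breve\G-\J$ is positive definite. W.h.p. this is equivalent to $\lambda_1(\Q^{1/2}\J\Q^{1/2})<1$. Let $\gamma_*=\lim\|\P\|^2\vee(\|\R\|^2-1)$. We have shown that w.h.p. $s^2<\phi(\gamma)$ if $\gamma>\gamma_*\vee\sqrt c$, and $s^2\ge\phi(\gamma)$ if $\sqrt c<\gamma<\gamma_*$. Together with $s^2\ge\lambda_+-o_P(1)$, this proves $s^2\to\phi(\gamma_*)$.
\end{proof}

\section{Proofs of Theorems \ref{th:noise} and \ref{th:signal}}

\begin{proof}[Proof of Theorem \ref{th:noise}]
\emph{Step 1: removing the filters.} This step uses only Assumption \ref{as:noise}. Let $v^\circ_{m,n}=\sum_ka_{m,k}z_{m,[n-k]}$, where $[\cdot]$ is the residue modulo $N$ in $\{1,\ldots,N\}$. Put
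\[
\rho_m=\sum_{n=1}^N|v_{m,n}-v^\circ_{m,n}|,\qquad \rho^2=\frac1N\sum_m\rho_m^2 .
\]
For each $k$, at most $|k|$ values of $n$ have $[n-k]\ne n-k$. Hence $\|\rho_m\|_{L^s}\le C\|z\|_{L^s}$ for $s\ge1$, and $\Ebb\rho^2\le CM/N\to0$. Also $\|\Sig_\v-\Sig_{\v^\circ}\|_F\le\rho$ for all $\nu$.

For $\nu\in\Vcal_N$ we have $\Sig_{\v^\circ}-\A\Sig_z=\boldsymbol\Phi\odot\Sig_z$, where
\[
\Phi_{m,b}=a_m(\nu+b/N)-a_m(\nu)=\sum_{k\ne0}\big(k\,a_{m,k}e^{-2i\pi k\nu}\big)\,\frac{e^{-2i\pi kb/N}-1}k .
\]
We use the classical bound for Schur multipliers: if $\Phi_{m,b}=\sum_kp_{m,k}p'_{b,k}$, then by the Cauchy--Schwarz inequality
\[
\|\boldsymbol\Phi\odot\Y\|^2\le\|\Y\|^2\,\max_m\sum_k|p_{m,k}|^2\,\max_b\sum_k|p'_{b,k}|^2 .
\]
Here the first sum is bounded, and the second is at most $C\sum_{k\ge1}\min(B^2/N^2,k^{-2})\le CB/N$. Schur multiplication commutes with the scaling of rows. Therefore, for all $\nu\in\Vcal_N$ and all diagonal matrices $\W$ with entries in $[0,1]$,
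\begin{equation}\label{eq:filter}
\|\W(\A^{-1}\Sig_\v-\Sig_z)\|\le C\sqrt{B/N}\,\|\W\Sig_z\|+C\rho .
\end{equation}

\emph{Step 2: geometry of the impulses.} For $L\ge1$, call two sites adjacent if they are on the same sensor or if their times satisfy $\Delta\le L$. Each site has at most $N+M(2LN/d+1)\le CLN$ neighbours. Let $\Gamma(t,L)$ be the graph induced on the sites where $|z_{m,n}|>t$. There are at most $C_jMN(LN)^{j-1}$ connected sets of $j$ sites, so
\begin{equation}\label{eq:count}
\Pbb\big(\Gamma(t,L)\text{ has a component with at least }j\text{ sites}\big)\le C_jL^{j-1}Mq(t)^j .
\end{equation}
Fix an integer $j_0>1/\delta$. The following properties hold w.h.p.
\begin{enumerate}
\item[(E1)] $|\Ical|\le MN^{-\delta}$.
\item[(E2)] Each sensor, and each set of times of $\Delta$-diameter at most $N^\delta$, carries at most $j_0$ impulses.
\item[(E3)] Two impulses on the same sensor satisfy $\Delta>N^\delta$.
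\end{enumerate}
Indeed, (E1) follows from \eqref{eq:delta} and Markov's inequality, and (E2) from \eqref{eq:count} with $t=\tau$ and $L=N^\delta$. The expected number of pairs violating (E3) is at most $CN^\delta q(\tau)^2\to0$.

Assume (E1)--(E3) and fix a time $n$. At most $2j_0$ impulses have $\Delta(n,n')\in[kN^\delta,(k+1)N^\delta]$, for each $k\ge0$. By \eqref{eq:kernel}, for all $L\ge1$,
\begin{equation}\label{eq:sums}
\sum_{(m',n')\in\Ical}|\f_n\f_{n'}^*|\le C,\qquad
\sum_{(m',n')\in\Ical:\ \Delta(n,n')>L}|\f_n\f_{n'}^*|\le\frac CL+\frac{C\log N}{N^\delta}.
\end{equation}
The norm of a Gram matrix is at most its largest absolute row sum. So (E2) and \eqref{eq:sums} give, for any array $(w_{m,n})$ and any $\nu$,
\begin{equation}\label{eq:sparse}
\Big\|\sum_{(m,n)\in\Ical}w_{m,n}\e_m\f_n\Big\|\le C\max_{\Ical}|w_{m,n}| .
\end{equation}
In particular $\|\Om\|\le C$, since $|\omega_{m,n}|\le1$.

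\emph{Step 3: resampling.} Replace each impulse by an independent draw from the law of $z$ conditioned on $|z|\le\tau$. The resulting array $z^0$ is i.i.d. with this conditional law, and is independent of the impulses. Write $z^0=\mu_N+\sigma_N\zeta$ with $\zeta$ centered and of unit variance. Then $\sigma_N\to1$, $\sqrt N\mu_N\to0$ by \eqref{eq:delta}, and $|\zeta|\le2\tau$ for large $N$. We have
\[
z=\sigma_N\zeta+z\one_\Ical+\mu_N-z^0\one_\Ical .
\]
The third term contributes at most $|\mu_N|\sqrt{MN/d}\to0$ to $\Sig_z$ in norm, by \eqref{eq:kernel}. The fourth contributes at most $CN^{-\delta}$, by \eqref{eq:sparse}. Lemma \ref{lem:rmt}(b) gives $\max_\nu\|\Sig_\zeta\|\le C$ w.o.p. Hence $\Sig_z\simeq\Sig_\zeta+\D^{1/2}\Om$, and $\max_\nu\|\D^{-1/2}\Sig_z\|\le C$ w.h.p. The first claim follows from \eqref{eq:filter} with $\W=\D^{-1/2}$.

\emph{Step 4: the rows in $\Bcal$.} Condition on the impulses, and apply Lemma \ref{lem:rmt}(a) to $\X=(\Sig_\zeta)_\Bcal$ and to the projection on the row space of $\Om$. A union bound over $\nu$ gives $\X\X^*\simeq\I$ and $\X\Om^*\simeq0$. Thus $\R\R^*\simeq(\D^{-1}+\Om\Om^*)[\Bcal]$. By (E2), (E3) and \eqref{eq:kernel},
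\[
(\Om\Om^*)_{m,m}=\sum_n|\omega_{m,n}|^2+O(N^{-\delta})=1-D_m^{-1}+O(N^{-\delta}),
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:signal}]
In this proof $\tau=N^{1/2-\delta}$, and only $0<2\delta<\alpha$ is needed. Fix a unit vector $\w\in\mathbb C^K$. Put $x_n=\w^*\eps_n$ and $x'_n=x_n\one_{|x_n|>\tau}$. Write $x_n=\sigma_N\zeta_n+\mu_N+x'_n$, with $\zeta_n$ centered and of unit variance. Then $\sigma_N\to1$, $|\mu_N|\le\Ebb|x_1'|\le1/\tau$, and $|\zeta_n|\le2\tau$ for large $N$. The constant $\mu_N$ contributes at most $\tau^{-1}\sqrt{N/d}\to0$ to $\Sig_x$. By \eqref{eq:kernel},
\[
\Ebb\max_\nu\|\Sig_{x'}\|^2\le\frac1N\sum_{n,n'}\Ebb|x'_nx'_{n'}|\,|\f_n\f_{n'}^*|
\le\Ebb|x_1'|^2+\frac{CN\log N}{d\,\tau^2}\to0 .
\]
Lemma \ref{lem:rmt}(a) with $p=1$, applied conditionally on $\Proj$, now gives $\|\w^*\Sig_{\eps}\|\simeq1$ and $\w^*\Sig_{\eps}\Proj\simeq0$. By polarization, finitely many vectors $\w$ suffice to obtain the two claims on $\Sig_{\eps}$.

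Define $\u^\circ$ by circular convolution as in Step 1, and let $\rho_\u=\sum_{n=1}^N\|\u_n-\u_n^\circ\|$. As before, $\|\rho_\u\|_{L^s}\le C\|\eps_1\|_{L^s}$. Since $\H$ is uniformly Lipschitz in $\nu$,
\[
\|\Sig_\u-\H\Sig_{\eps}\|_F\le\rho_\u/\sqrt N+C(B/N)\|\Sig_{\eps}\|_F\simeq0 .\qedhere
\]
\end{proof}

\section{Proofs of Corollary \ref{cor:scm} and Theorem \ref{th:limit}(v)}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:scm}]
Let $\Y=\D^{-1/2}\A^{-1}\Sig_\y$. Theorems \ref{th:noise} and \ref{th:signal} give
\[
\Y\simeq\D^{-1/2}\Sig_\zeta+\Om+\D^{-1/2}\A^{-1}\H\Sig_{\eps},
\]
so $\max_\nu\|\Y\|\le C$ w.h.p. The rows of the last term are uniformly small, by Assumption \ref{as:signal}. The rows of $\D^{-1/2}\Sig_\zeta+\Om$ have norm $1+o_P(1)$, uniformly in $m$ and $\nu$. This follows from Theorem \ref{th:noise} on $\Bcal$, and from Lemma \ref{lem:rmt}(a) with $p=1$ on $\Gcal$. Up to conjugation by a diagonal unitary matrix, $\C_\y$ is the Gram matrix of the normalized rows of $\Y$. Hence $\|\C_\y[\Scal]\|\simeq\|\Y_\Scal\|^2$.

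Next we show that $\H_\Bcal\simeq0$. The events $\{m\in\Bcal\}$ are independent, each of probability at most $N^{-2\delta}$. Let $h=\max_{m,\nu}\|\h_m(\nu)\|^2$, which tends to $0$, and recall that $\|\H\|_F\le C$. For $t=a\log N$ with $a$ fixed,
\[
\log\Ebb\, e^{t\|\H_\Bcal\|_F^2}\le N^{-2\delta}\sum_m\big(e^{t\|\h_m\|^2}-1\big)\le CN^{-2\delta}\,te^{th}\to0 .
\]
So $\Pbb(\|\H_\Bcal(\nu)\|_F^2>\kappa)\le2N^{-a\kappa}$ for large $N$, and a union bound over $\nu$ applies.

Let $\Proj$ be the projection on the row space of $\R$, and set $\Proj=0$ if (E1) fails. It is independent of $(\eps_n)$. Put $\P=(\A^{-1}\H)_\Gcal\,\Sig_{\eps}(\I-\Proj)$. Then $\P\R^*=0$ w.h.p., and Theorem \ref{th:signal} gives, after reordering the rows,
\[
\Y_\Scal\simeq\begin{pmatrix}(\Sig_\zeta)_\Gcal+\P\\ \R_{\Scal\cap\Bcal}\end{pmatrix},\qquad \|\P(\nu)\|^2\simeq\gamma(\nu).
\]
The matrix $\Th$ has zero diagonal and vanishes outside $\Bcal\times\Bcal$. So Theorem \ref{th:noise} gives $(\|\R_{\Scal\cap\Bcal}\|^2-1)\vee0\simeq\lambda_1(\Th[\Scal])$, including when $\Scal\cap\Bcal$ is empty.

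Condition on the impulses, on the rows of $\zeta$ in $\Bcal$, and on $(\eps_n)$. Then $\Scal$, $\P$ and $\R$ are fixed, while the rows of $\zeta$ in $\Gcal$ keep their law. Lemma \ref{lem:rmt}(b) and a union bound over $\nu$ conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}(v)]
We check that all the exceptional events above have summable probabilities. By \eqref{eq:delta}, $\Pbb(\Ical\ne\emptyset)\le CMN\tau^{-6}=O(N^{\alpha-2+6\delta})$ is summable. So is the probability that some $x'_n$ is nonzero in the proof of Theorem \ref{th:signal}. Outside these events, $\Bcal=\emptyset$, $\Th=0$ and $\Sig_{x'}=0$.

The $\rho_m^2$ are independent and bounded in $L^3$. The Marcinkiewicz--Zygmund inequality gives $\Ebb|\sum_m(\rho_m^2-\Ebb\rho_m^2)|^3\le CM^{3/2}$, whence $\Pbb(\rho>\kappa)=O(M^{3/2}N^{-3})$. Also $\Pbb(\rho_\u>\kappa\sqrt N)=O(N^{-3})$. Every other estimate is deterministic or comes from Lemma \ref{lem:rmt}, and so holds w.o.p.
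\end{proof}

\section{Proof of Proposition \ref{prop:theta}}

\emph{Item (i).} For $m\ne m'$, we have $\Theta_{m,m'}=\sum_{n,n'}\omega_{m,n}\bar\omega_{m',n'}\f_n\f_{n'}^*$. Fix $L\ge1$. Define $\Th^L$ by keeping only the terms for which $(m,n)$ and $(m',n')$ form an edge of $\Gamma(\sqrt N/L,L)$. In a discarded term, either one factor $\omega$ has modulus at most $1/L$, or $\Delta(n,n')>L$. Bounding row sums by (E2) and \eqref{eq:sums}, we get w.h.p.
\begin{equation}\label{eq:trunc}
\max_\nu\|\Th-\Th^L\|\le C/L,
\end{equation}
where $C$ does not depend on $L$.

By \eqref{eq:count} and \eqref{eq:qF} with $j=\gamma_z+2$, w.h.p. every component of $\Gamma(\sqrt N/L,L)$ has at most $\gamma_z+1$ sites. Each sensor meets at most one component. So $\Th^L$ is block diagonal, with zero diagonal and blocks of size at most $\gamma_z+1$. By (E3), the edges between two given sensors form a matching once $N^\delta>2L$. Since $\sum_n|\omega_{m,n}|^2\le1$, the Cauchy--Schwarz inequality gives $|\Theta^L_{m,m'}|\le1$. Thus $\|\Th^L\|\le\gamma_z$ for all $\nu$. As $L$ is arbitrary, (i) follows from \eqref{eq:trunc}.

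\emph{Item (ii).} Let $E_{m,n}$ be the event that
\[
|z_{m,n}|>L\sqrt N,\qquad \sum_{n'\ne n}|z_{m,n'}|^2\le4N,\qquad \Big\|\sum_{n'\ne n}z_{m,n'}\f_{n'}(0)\Big\|^2\le4N,
\]
where $n'$ runs over $\{1,\ldots,N\}$. Write $q=q(L\sqrt N)$, which tends to $0$ because $\Ebb|z|^2<\infty$. By independence and Markov's inequality, $q/(2N)\le\Pbb(E_{m,n})\le q/N$. For a given $m$, these events are disjoint.

Take $d$ disjoint intervals of $\lfloor N/(Ld)\rfloor$ consecutive times. Assign sensor $m$ to an interval if $E_{m,n}$ occurs for some $n$ in it. The numbers $n_1,\ldots,n_d$ of sensors assigned to the intervals are multinomial counts. Each is binomial with $M$ trials and mean between $q/(CL)$ and $Cq/L$, so $\Pbb(n_i\ge j)\ge b\,q^j$ for some $b=b(j,L)>0$. Mallows' inequality \cite{Mallows} states that $\Pbb(n_1<j,\ldots,n_d<j)\le\prod_i\Pbb(n_i<j)$, and this is at most $e^{-bdq^j}$. By \eqref{eq:qF}, with the announced probability some interval receives $j$ sensors. Let $n_0$ be a time in that interval.

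Let $m$ be one of these sensors, with event $E_{m,n}$, and put $w=z_{m,n}/\sqrt N$. We have $|w|>L$ and $\|\f_n(0)-\f_{n_0}(0)\|\le\pi/L$. Row $m$ of $\Sig_z(0)$ is within distance $2$ of $w\f_n(0)$. By \eqref{eq:filter} with $\W=\e_m\e_m^*$, row $m$ of $\A(0)^{-1}\Sig_\v(0)$ differs from it by $o_P(1)|w|$, uniformly in $m$. The normalized row $m$ of $\Sig_\v(0)$ is therefore within $C/L$ of a unimodular multiple of $\f_{n_0}(0)$. So $\C_\v(0)$ has a $j\times j$ principal submatrix within $C_j/L$ of some $\x\x^*$, where the entries of $\x$ have modulus one. This gives $\|\C_\v(0)\|\ge j-C_j/L$.

If $\gamma_z<\infty$, then $|w|^2\le D_m\le|w|^2+5$. Hence $|\omega_{m,n}|\ge1-C/L$, and the at most $j_0$ other impulses of sensor $m$ have $|\omega_{m,n'}|\le2/L$. Row $m$ of $\Om(0)$ is thus also within $C/L$ of a unimodular multiple of $\f_{n_0}(0)$. So $\Th(0)$ has a principal submatrix within $C_j/L$ of a matrix $\x\x^*-\I$ with $\x$ as above, and $\theta_N\ge j-1-C_j/L$.

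\emph{Item (iii).} Here $\gamma_z=1$. Define
\[
\theta'_N=\max_{m\ne m',\,n,\,n'}\chi\Big(\frac{|z_{m,n}|}{\sqrt N}\Big)\chi\Big(\frac{|z_{m',n'}|}{\sqrt N}\Big)\big|\sinc\,\Delta(n,n')\big| .
\]
W.h.p. the components of $\Gamma(\sqrt N/L,L)$ have at most two sites. For every $\nu$, $\lambda_1(\Th^L)$ is then the maximum of $|\omega_{m,n}\omega_{m',n'}\f_n\f_{n'}^*|$ over the edges joining distinct sensors, or $0$ if there is none. For such an edge, all other entries of the two sensors are at most $\sqrt N/L$ in modulus. By (E2), $|\omega_{m,n}|=\chi(|z_{m,n}|/\sqrt N)+O(L^{-2})$, and by \eqref{eq:kernel}, $|\f_n\f_{n'}^*|=|\sinc\,\Delta|+o(1)$. The pairs that are not edges contribute at most $1/L$ to $\theta_N'$. With \eqref{eq:trunc}, this proves that $\theta_N-\theta'_N\to0$ in probability.

Fix $x\in(0,1)$, and let $V$ count the unordered pairs of sites whose term in $\theta'_N$ exceeds $x$. Such a pair has $\Delta<1/x$ and two entries larger than $x\sqrt N$ in modulus. On $(x,\infty)$, the law of $|z|/\sqrt N$ multiplied by $N^{1+\alpha/2}$ converges weakly to $\ell\mu$. The signed lags form a grid of mesh $d/N\to0$, and the set in the definition of $\Psi$ has a negligible boundary. Since
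\[
\binom M2\cdot N\cdot\frac Nd\cdot N^{-2-\alpha}\to\frac c2,
\]
we obtain $\Ebb V\to\Psi(x)$.

The indicator of a pair is independent of the family of indicators of the pairs disjoint from it. The Chen--Stein bound \cite[Th.~1]{AGG} then gives $|\Pbb(V=0)-e^{-\Ebb V}|\le b_1+b_2$. Here $b_1$ sums the products of the probabilities of two overlapping pairs, and $b_2$ sums the joint probabilities of two distinct overlapping pairs. There are $O(MN^2)$ pairs with $\Delta<1/x$, and each overlaps $O(N)$ others. As $\Pbb(|z|>x\sqrt N)=O(N^{-1-\alpha/2})$,
\[
b_1+b_2=O\big(MN^3\cdot N^{-3-3\alpha/2}\big)\to0 .
\]
Hence $\Pbb(\theta'_N\le x)\to e^{-\Psi(x)}$. Finally, $\Psi$ is continuous with $\Psi(0+)=\infty$ and $\Psi(1-)=0$, so the limit is a distribution function on $(0,1)$. \qed

\section{Proof of Theorem \ref{th:screen}}

We view $y_m,u_m,v_m^\circ,z_m$ as vectors of $\mathbb C^N$. Let $\Scal_L=\{m:\|z_m\|_\infty\le\sqrt N/L\}$. For large $N$, this set contains $\Gcal$ and is determined by the impulses. We claim that, for every fixed $L$,
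\begin{equation}\label{eq:sandwich}
\Gcal\subset\hat\Scal\subset\Scal_L\quad\text{w.h.p.}
\end{equation}

Put $r_m=y_m-v_m^\circ=(v_m-v_m^\circ)+u_m$. We have $\max_m\rho_m\le\sqrt N\rho=O_P(\sqrt M)$. Since $\|\u_n\|$ is bounded in $L^{2+\eta}$, $\max_n\|\u_n\|=O_P(N^{1/(2+\eta)})$. The Parseval identity applied to $\u^\circ$ gives
\[
\|u_m\|_2\le\rho_\u+\sup_\nu\|\h_m(\nu)\|\Big(\sum_{n=1}^N\|\eps_n\|^2\Big)^{1/2}.
\]
Therefore $\max_m\|r_m\|_\infty=o_P(\sqrt{N/\log N})$ and $\max_m\|r_m\|_2=o_P(\sqrt N)$.

The functions $1/a_m$ are uniformly bounded in $\mathcal C^1$, so their Fourier coefficients are uniformly bounded in $\ell^1$. Circular convolution by these coefficients maps $v_m^\circ$ back to $z_m$. Hence
\[
C^{-1}\|z_m\|_s\le\|v_m^\circ\|_s\le C\|z_m\|_s,\qquad s\in\{2,\infty\}.
\]
By Bernstein's inequality, the resampled array satisfies $N/2\le\|z_m^0\|_2^2\le2N$ for all $m$, w.o.p.

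The following thus hold w.h.p. for all sensors at once. If $m\in\Gcal$, then $\|y_m\|_2\ge\sqrt N/C$ and $\|y_m\|_\infty\le C\tau+\|r_m\|_\infty$, so $m\in\hat\Scal$. If $m\notin\Scal_L$, then (E2) gives
\[
\|z_m\|_2^2\le2N+j_0\|z_m\|_\infty^2\le(2L^2+j_0)\|z_m\|_\infty^2 .
\]
The ratio $\|y_m\|_\infty/\|y_m\|_2$ is then bounded below by a positive constant, so $m\notin\hat\Scal$. This proves \eqref{eq:sandwich}.

Now $\Th[\Gcal]=0$ and $\Th^L[\Scal_L]=0$. By \eqref{eq:trunc}, for $L$ large enough, $\max_\nu\|\Th[\Scal_L]\|\le C/L<\sqrt c$ w.h.p. Corollary \ref{cor:scm} gives $\|\C_\y[\Gcal]\|\simeq\phi(\gamma(\nu))$ and $\|\C_\y[\Scal_L]\|\simeq\phi(\gamma(\nu))$. By \eqref{eq:sandwich}, $\|\C_\y[\hat\Scal]\|$ lies between these two norms w.h.p. Taking the maximum over $\nu$ completes the proof. \qed

\end{document}
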